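# Forgive Once, Forgive Twice: Approximating Cloud Placement under Burstable Billing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cloud that uses burstable billing forgives the few largest samples of a customer's load and charges for the next one. In the VITA framework of Aiyar et al., placing $n$ load vectors in $m$ weighted buckets under such a contract is the problem VITA($r^{th}\max$), where $r-1$ samples are forgiven. We ask how its approximability depends on the number of forgiven samples. We answer this for unconstrained placement, unbounded dimension and fixed $r$, with lower bounds assuming $P\ne NP$.

With one forgiven sample, the approximation threshold is exactly $2+\sqrt2$. The previous results were weak NP-hardness and an $O(\log n)$ ratio for a special case. With two or more forgiven samples and general weights, not even a ratio $2^{\mathrm{poly}(n)}$ is achievable. If the algorithm may use $2^{O(r)}$ copies of each bucket, the threshold lies between $2^{r-1}$ and $(1+o(1))2^r$, and the lower bound holds for any number of copies.

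**Keywords and phrases** Approximation threshold, Percentile billing, LP rounding

## 1 Introduction

Under peak pricing, a customer with no placement constraints has an easy decision: everything should go to the cheapest cloud [2]. Forgiving even one sample changes this. A cloud can now be given the services that burst together, and their common burst is free. Those services also run at other times, so separating them from the rest gives up some of the benefit of pooling. This paper measures how hard it is to balance the two effects.

### 1.1 Motivation and Model

**Scenario 1. One free burst:** Each provider drops the busiest period from the bill. Aiyar et al. [2] use this as a coarse model of 95th percentile billing. How close to the cheapest placement can an efficient algorithm come?

**Scenario 2. A more generous contract:** Providers drop two periods, or three, or ten. The optimal bill can only fall. Can the customer still find a placement that realizes the savings?

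**Scenario 3. Several accounts:** The customer may open several separately billed accounts with each provider. Does this make up for limited computation?

The input consists of nonnegative rational $d$-dimensional vectors $\bar V_1,\dots,\bar V_n$ and $m$ buckets with weights $0<w_1\le\dots\le w_m$. Write $\bar V(S)=\sum_{i\in S}\bar V_i$. VITA($r^{th}\max$) asks for a partition $B_1,\dots,B_m$ of the vectors that minimizes
$$\sum_j w_j\cdot r^{th}\max\big(\bar V(B_j)\big).$$
We call the $r$-th largest coordinate of a bucket its *bill*. Throughout, $r$ is fixed, $d\ge r$ and $q=r-1$. As in [2], *constrained* means that each vector has a list of permitted buckets, *bounded* means that $d$ is fixed, and *unweighted* means that all $w_j=1$. Unless stated otherwise, problems are unconstrained and unbounded.

For a set $Y$ of dimensions let $\|v\|_Y=\max_{k\notin Y}v(k)$. This function is monotone and subadditive, and
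$$r^{th}\max(v)=\min_{|Z|=q}\|v\|_Z .$$
For each bucket we fix a minimizing $Z$ and say that the bucket *forgives* $Z$. We write $Y+k$ for $Y\cup\{k\}$ and $e_k$ for a unit vector.

### 1.2 Our results

The *threshold* of a problem is the infimum of the ratios achievable in polynomial time. Assuming $P\neq NP$, the thresholds for general weights are as follows.

| Forgiven samples | With the given buckets | With $2^{O(r)}$ copies of each |
|---|---|---|
| $0$ | $1$, by [2] | $1$ |
| $1$ | $2+\sqrt2$ | $2+\sqrt2$ |
| $r-1\ge2$ | no ratio $2^{\mathrm{poly}(n)}$ | between $2^{r-1}$ and $2^r+O(r2^{r/2})$ |

- **VITA($2^{nd}\max$).** The algorithm works for all weights and any number of buckets (Theorem 4). The matching hardness needs only unit weights (Theorem 5). The constrained problem has no finite ratio (Theorem 6).
- **VITA($r^{th}\max$) with the given buckets.** Inapproximability starts at $r=3$ (Theorem 7). For $r\ge4$ it holds with unit weights. The unweighted case $r=3$ is at least as hard as Smallest $t$-Edge Subgraph, up to a factor 2 (Theorem 8).
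- **VITA($r^{th}\max$) with copies.** The threshold is $\Theta(2^r)$ (Theorems 10 and 12). The same bounds hold without copies if one asks for a single ratio valid for every constant $m$, with a running time whose exponent may depend on $m$ (Corollary 11 and Theorem 12).

### 1.3 Related Work

The closest work is that of Aiyar et al. [2]. They show that VITA($2^{nd}\max$) is weakly NP-hard, state an $O(\log n)$ ratio for unit weights when $m>d$, and ask for these restrictions to be removed. Theorems 4 and 5 settle that request for the unconstrained, unbounded problem. We know of no earlier work on the dependence on $r$.

Percentile contracts have been studied for traffic that can be rerouted from one interval to the next, notably by Goldenberg et al. [6] and Adler, Sitaraman and Venkataramani [1]. In VITA a service stays in one place for the whole billing period.

Our constant-factor lower bounds rest on a hypergraph coloring theorem of Guruswami and Lee [7]. Encoding hyperedges as dimensions is standard for vector scheduling [3, 13]. Guruswami, Ren and Tang [8] apply the same theorem, with cyclically shifted colorings as here, to precedence scheduling. Algorithm 2 borrows filtering from Lin and Vitter [11], the extreme point argument from Lenstra, Shmoys and Tardos [10], and the analysis of greedy set cover from Chvátal [4].

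Section 2 sets up the hardness tool, Section 3 treats $r=2$, and Section 4 treats general $r$. The proofs are collected in the Appendix.

## 2 Templates for hardness

▶ **Theorem 1** ([7, Theorem 1.1], in the form of [8, Lemma 3.5]). *Fix integers $Q,D\ge2$ and a real $\eta>0$. Given a $QD$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *Yes: there is a $D$-coloring of the vertices in which no color occurs more than $Q+D-1$ times in any hyperedge.*
- *No: every set containing at least an $\eta$ fraction of the vertices contains a hyperedge.*

A *template* consists of finite sets of *jobs* $g$, *linear dimensions* $k\in K$ and *tests* $h$, with values $a_g(k),b_g(h)\ge0$. There is at least one test. Let $\mathcal Y=\{Y\subseteq K:|Y|\le q\}$. A *split* $x$ gives each job a probability distribution $(x_{gY})_{Y\in\mathcal Y}$. Define
$$\mathrm{lo}(x)=\sum_{Y}\max\Big\{\max_{k\in K\setminus Y}\sum_g x_{gY}a_g(k),\ \max_h\sum_g x_{gY}b_g(h)\Big\},$$
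$$\mathrm{hi}(x)=\sum_{Y}\max\Big\{\max_{k\in K\setminus Y}\sum_g x_{gY}a_g(k),\ \max_h\sum_{g:\,x_{gY}>0}b_g(h)\Big\}.$$
In $\mathrm{hi}$, taking any part of a job incurs its full test values.

▶ **Lemma 2.** *Suppose a template has a split $x^*$ with $\mathrm{hi}(x)\ge\rho\cdot\mathrm{lo}(x^*)>0$ for every split $x$. Then unweighted VITA($r^{th}\max$) is NP-hard to approximate within any constant below $\rho$. This holds with $|\mathcal Y|$ or more buckets, even if the algorithm may use arbitrarily many additional buckets.*

## 3 VITA($2^{nd}\max$)

### 3.1 Unconstrained, Unbounded - $(2+\sqrt2+\varepsilon)$ approximation

Let $G>0$ be a guess for the unweighted sum of the bills in an optimal solution. Call dimension $k$ *heavy* if $\sum_i\bar V_i(k)>G$. For each heavy $k$ we solve a separate LP, which selects the vectors for a bucket forgiving $k$.

$$\begin{aligned}\min\ y_k&&&\textbf{burst-LP}\\ \text{s.t. }\ \textstyle\sum_i(1-x_{ik})\bar V_i(k)&\le G\\ \textstyle\sum_i x_{ik}\bar V_i(k')&\le y_k&&\forall k'\ne k\\ 0\le x_{ik}&\le1&&\forall i\end{aligned}$$

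Given an optimal solution, define for $u\in[0,1]$ and $P\ge0$
$$R_k(u)=\frac1G\sum_{i:\,x_{ik}<1-u}\bar V_i(k),\qquad u_k(P)=\min\{u:R_k(u)\le P\},$$
and let $S_k(P)=\{i:x_{ik}\ge1-u_k(P)\}$. The vectors outside $S_k(P)$ total at most $PG$ in dimension $k$.

Using only Markov's inequality $u_k(P)\le1/P$ would give ratio 4. The next lemma shows that this inequality cannot be tight for many $P$ at once.

▶ **Lemma 3.** *We have $u_k(1)<1$ and $\displaystyle\int_1^\infty\frac{u_k(P)}{1-u_k(P)}\,dP\le1$.*

**Algorithm 1** (for a given $G$)

1. If more than $m$ dimensions are heavy, reject $G$. Otherwise solve burst-LP for each heavy $k$.
2. For $P=1$, and for every value $P>1$ taken by some $R_k$:
   - Give the heavy dimensions the buckets $1,2,\dots$ in decreasing order of $\|\bar V(S_k(P))\|_{\{k\}}$.
   - Place each vector in the bucket of some $k$ whose set $S_k(P)$ contains it. If there is no such $k$, place it in bucket 1.
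3. Return the cheapest assignment found.

▶ **Theorem 4.** *For every $\varepsilon>0$, Unconstrained VITA($2^{nd}\max$) has a deterministic polynomial-time $(2+\sqrt2+\varepsilon)$-approximation.*

### 3.2 Unweighted, Unconstrained, Unbounded - matching hardness

▶ **Theorem 5.** *For every $\varepsilon>0$, Unweighted, Unconstrained VITA($2^{nd}\max$) is NP-hard to approximate within $2+\sqrt2-\varepsilon$. This holds for a constant $m$ depending on $\varepsilon$, and also for $m>d$. It holds even if the algorithm may use arbitrarily many additional buckets.*

### 3.3 Constrained, Bounded - inapproximable

▶ **Theorem 6.** *For Unweighted, Constrained VITA($2^{nd}\max$) with $d=2<m$, it is NP-hard to decide whether the optimum is zero.*

The logarithmic ratio of [2] is announced for the unconstrained case, but Lemma 17 of that paper states it for the constrained case. By Theorem 6, the constrained statement would give a randomized polynomial-time algorithm for SAT.

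## 4 VITA($r^{th}\max$)

### 4.1 Unconstrained, Unbounded - inapproximable for $r\ge3$

▶ **Theorem 7.** *For every $r\ge3$ and every polynomial $\pi$, Unconstrained VITA($r^{th}\max$) with general weights is NP-hard to approximate within $2^{\pi(n)}$.*

That reduction uses exponentially large weights. The next theorem covers unit weights. Smallest $t$-Edge Subgraph asks for the fewest vertices of a given graph that induce at least $t$ edges.

▶ **Theorem 8.** *Consider Unweighted, Unconstrained VITA($r^{th}\max$).*

1. *For $r\ge4$ it is NP-hard to decide whether the optimum is zero.*
2. *For $r=3$, a $\rho$-approximation gives a $2\rho$-approximation for Smallest $t$-Edge Subgraph.*

By [12, Corollary 2], part 2 excludes a constant ratio unless $N$-variable 3SAT can be solved in time $O(2^{N^{1-\gamma}})$ for some $\gamma>0$.

### 4.2 Unconstrained, Unbounded - $((1+o(1))2^r,\,2^{O(r)})$ bicriteria

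Let $r\ge2$, $\delta=\min\{1/12,\ r2^{-\lfloor r/2\rfloor}\}$ and $\eta=\delta/r$. A *level* is either $0$ or the least positive input entry times a nonnegative power of $1+\delta$. We use levels up to $1+\delta$ times the sum of all entries.

An *offer* $\alpha=(j_\alpha,Z_\alpha,\lambda_\alpha)$ consists of a bucket, a set of $q$ forgiven dimensions and a level for the bill.

$$\begin{aligned}\min\ \textstyle\sum_\alpha w_{j_\alpha}\lambda_\alpha z_\alpha&&&\textbf{offer-LP}\\ \text{s.t. }\ \textstyle\sum_{\alpha:\,j_\alpha=j}z_\alpha&\le1&&\forall j\\ \textstyle\sum_\alpha x_{i\alpha}&=1&&\forall i\\ \textstyle\sum_i x_{i\alpha}\bar V_i(k)&\le\lambda_\alpha z_\alpha&&\forall\alpha,\ k\notin Z_\alpha\\ 0\le x_{i\alpha}&\le z_\alpha&&\forall i,\alpha\\ x_{i\alpha}&=0&&\text{if }\|\bar V_i\|_{Z_\alpha}>\lambda_\alpha\end{aligned}$$

Rounding the optimal bills up to levels gives a feasible solution of value at most $(1+\delta)OPT$. Fix an optimal LP solution.

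Call a set $Y$ of dimensions *live* if $\sum_{\alpha:Z_\alpha\supseteq Y}z_\alpha\ge\eta$. For a live $Y$, let $t(Y)$ be the least $t$ such that the offers with $j_\alpha\le t$ contribute at least $\eta$ to this sum, and put
$$A(Y)=\{\alpha:Z_\alpha\supseteq Y,\ j_\alpha\ge t(Y)\}.$$
Let $p_i(Y)=\sum_{\alpha:Z_\alpha\supseteq Y}x_{i\alpha}$. Since $x_{i\alpha}\le z_\alpha$, any $Y$ with $p_i(Y)\ge\eta$ is live.

**Algorithm 2**

1. For each vector $i$ build a chain $\emptyset=Y_0\subset\dots\subset Y_r$, where $Y_{s+1}=Y_s+k$ for a $k\notin Y_s$ maximizing $p_i(Y_s+k)$. Let $\xi_i$ be the distribution on the sets $Y_s$ with $p_i(Y_s)\ge\frac12$ given by
$$\xi_{iY_s}\ \propto\ \max\{0,\ p_i(Y_s)-p_i(Y_{s+1})-\eta\}.$$
2. For $k\notin Y$, call $i$ *critical* for $(Y,k)$ if $\xi_{iY}>0$ and $p_i(Y+k)\ge2\delta$. Consider the polytope of families of distributions $\xi'_i$, each supported within the support of $\xi_i$, that satisfy
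$$\sum_{i\text{ critical for }(Y,k)}(\xi'_{iY}-\xi_{iY})\bar V_i(k)=0\qquad\forall(Y,k).$$
Find a vertex $\xi'$ of this polytope.
3. For each $Y$, place the *pool* $\{i:\xi'_{iY}=1\}$ in a bucket copy of its own, of weight at most $w_{t(Y)}$.
4. Place the set $F$ of remaining vectors by greedy set cover, using the sets defined in the proof of Theorem 10.

▶ **Lemma 9.** *One can find in polynomial time sets $X_i$, $i\in F$, with $p_i(X_i)\ge2\delta$, such that no set occurs more than $q$ times.*

▶ **Theorem 10.** *For Unconstrained VITA($r^{th}\max$) with general weights, Algorithm 2 uses $2^{O(r)}$ copies of each bucket and has cost at most $(2^r+O(r2^{r/2}))\,OPT$. It is deterministic and runs in time polynomial in the input size and $d^r$.*

▶ **Corollary 11.** *For fixed $r$, the same ratio is achievable in polynomial time without copies if $m$ is constant, or if the weights are uniform and $m\ge\binom dq$.*

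### 4.3 Unweighted, Unconstrained, Unbounded - hardness with any number of copies

▶ **Theorem 12.** *For every $r\ge2$ and $\varepsilon>0$, Unweighted, Unconstrained VITA($r^{th}\max$) is NP-hard to approximate within $2^{r-1}-\varepsilon$. This holds for a constant $m$ depending on $r$ and $\varepsilon$, and also for $m\ge\binom dq$. It holds even if the algorithm may use arbitrarily many additional buckets.*

## 5 Conclusion and Future work

Assuming $P\ne NP$, the first forgiven sample raises the threshold of unconstrained placement from $1$ to $2+\sqrt2$, and the second makes the weighted problem inapproximable. Extra accounts restore a constant ratio, which must grow like $2^r$.

For large $r$, a factor $2+o(1)$ remains between Theorems 10 and 12. It is open whether unweighted VITA($3^{rd}\max$) is NP-hard to approximate within every constant. Our algorithms do not reach contracts that forgive a constant fraction of the samples, and we have not evaluated them on real traces.

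## A Proofs

**Proof of Lemma 2.** Fix a small $\varepsilon>0$. Make the template values rational by raising each by a factor of at most $1+\varepsilon$. This does not decrease $\mathrm{hi}$. Replace $x^*$ by a rational split whose entries are at most $1+\varepsilon$ times the original ones. Let $D\ge2$ be a common denominator of its entries, and take an integer $Q\ge D/\varepsilon$ and $\eta=\varepsilon/|\mathcal Y|$.

Let $H=(U,E)$ be the disjoint union of $D$ copies of a hypergraph from Theorem 1. The No property is preserved. In the Yes case, shifting the colors cyclically between the copies makes all color classes equal in size.

Create a vector $(g,u)$ for each job $g$ and each $u\in U$. There are two kinds of dimensions.

- In dimension $k\in K$, the vector has entry $a_g(k)/|U|$.
- For each test $h$ and each tuple $(f_g)_g$ of hyperedges, one per job, there are $r$ identical dimensions. In these the vector has entry $b_g(h)/(QD)$ if $u\in f_g$, and $0$ otherwise.

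The template is fixed, so the instance has polynomial size.

*Yes case.* Use one bucket for each $Y\in\mathcal Y$, and give it $Dx^*_{gY}$ of the color classes of job $g$. Its load in $k\in K$ is $\sum_gx^*_{gY}a_g(k)$. Its load in a dimension of test $h$ is at most $\frac{Q+D-1}{Q}\sum_gx^*_{gY}b_g(h)$. Since $|Y|\le q$, its bill is at most its largest load outside $Y$. The cost is therefore at most $(1+\varepsilon)^3$ times the original $\mathrm{lo}(x^*)$.

*No case.* Take an assignment to any number of buckets. If a bucket $B$ forgives $Z$, its bill equals $\|\bar V(B)\|_{Z\cap K}$, because every test dimension has an identical copy outside $Z$. Let $C_Y$ be the union of the buckets with $Z\cap K=Y$. By subadditivity, the cost is at least $\sum_Y\|\bar V(C_Y)\|_Y$.

Let $x_{gY}$ be the fraction of the vectors of job $g$ that lie in $C_Y$. Delete the entries below $\eta$ and renormalize. This gives a split $x'\le x/(1-\varepsilon)$.

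Whenever $x'_{gY}>0$, the set $C_Y$ contains $\{g\}\times f_g$ for some hyperedge $f_g$. Using these hyperedges in the tuple, each test $h$ has a dimension in which $C_Y$ has load at least $\sum_{g:x'_{gY}>0}b_g(h)$. Hence the cost is at least $(1-\varepsilon)\mathrm{hi}(x')$. The gap tends to $\rho$ as $\varepsilon\to0$. ◀

**Proof of Lemma 3.** The function $R_k$ is nonincreasing and right-continuous, and $R_k(1)=0$. Thus $u_k(P)>u$ exactly when $R_k(u)>P$. It follows that
$$\int_0^\infty u_k(P)\,dP=\int_0^1R_k(u)\,du=\frac1G\sum_i(1-x_{ik})\bar V_i(k)\le1 .$$
Let $a=u_k(1)$. If $a=1$, then $R_k>1$ on $[0,1)$, which contradicts this bound. So $a<1$.

Since $u_k\ge a$ on $[0,1]$, we have $\int_1^\infty u_k\le1-a$. On $[1,\infty)$ we also have $1-u_k\ge1-a$. Dividing gives the claim. ◀

**Proof of Theorem 4.** The optimum is zero exactly when each vector has at most one nonzero entry and these entries occupy at most $m$ dimensions. In that case we group the vectors by dimension.

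Otherwise let $L_j$ be the bills of an optimal solution and $\Lambda=\sum_jL_j$. Then $\Lambda$ lies between the least positive entry and the sum of all entries. We run Algorithm 1 on a geometric sequence of polynomially many guesses and keep the best result. One guess satisfies $\Lambda\le G\le(1+\varepsilon/4)\Lambda$, and we analyze that one.

Let $J_k$ be the set of optimal buckets that forgive $\{k\}$. These sets are disjoint. The buckets outside $J_k$ carry at most $\Lambda\le G$ in dimension $k$. Hence $J_k\ne\emptyset$ for each heavy $k$, and $G$ is not rejected.

For the same reason, the indicator of the vectors in the buckets $J_k$ is feasible for burst-LP. This gives $y_k\le\sum_{j\in J_k}L_j$. With $j(k)=\min J_k$ we obtain
$$\sum_{k\text{ heavy}}w_{j(k)}y_k\le OPT,\qquad w_1G\le(1+\varepsilon/4)\,OPT .$$

Fix $P\ge1$. The LP gives $\|\bar V(S_k(P))\|_{\{k\}}\le y_k/(1-u_k(P))$. The vectors that lie in no set $S_k(P)$ total at most $PG$ in every dimension, heavy or not. The sorted matching of sets to buckets is at least as good as the matching $k\mapsto j(k)$. So the cost for this $P$ is at most
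$$w_1GP+\sum_{k\text{ heavy}}w_{j(k)}y_k\Big(1+\frac{u_k(P)}{1-u_k(P)}\Big).$$

Now average over $P$ uniform in $[1,1+\sqrt2]$. The mean of $P$ is $1+1/\sqrt2$. By Lemma 3, the mean of each parenthesis is at most $1+1/\sqrt2$. So some $P$ gives cost at most $(2+\sqrt2+\varepsilon)OPT$. The sets $S_k(P)$ are constant from each value that the algorithm tries until the next, so it finds such an assignment. ◀

**Proof of Theorem 5.** We apply Lemma 2. Let $N$ be large, $K=[N]$ and $t_k=1+\sqrt{2k/N}$. Every job has a private test, in which all other jobs have value $0$. There is also one shared test. Values not listed are $0$.

| Job | Linear value | Private test | Shared test | Split $x^*$ |
|---|---|---|---|---|
| anchor $k\in[N]$ | $4N$ in $k$ | $1$ | $0$ | all on $\{k\}$ |
| burst $k\in[N]$ | $(N-1)t_k$ in $k$ | $\frac{t_k}{t_k-1}$ | $\frac12$ | $1-\frac1{t_k}$ on $\{k\}$, and $\frac1{(N-1)t_k}$ on each other singleton |
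| bulk | none | $N$ | $0$ | uniform on singletons |

Under $x^*$, a singleton $\{j\}$ has load $1$ in each linear dimension $k\ne j$. In the private test of burst $k\neq j$ its load is $\sqrt{N/(2k)}/(N-1)\le1$. In the shared test its load is at most $\frac12(1+1)$, and in every other test it is at most $1$. Thus $\mathrm{lo}(x^*)=N$.

It remains to show that $\mathrm{hi}(x)\ge(2+\sqrt2)N-O(N^{7/8})$ for every split $x$. Write $\mathrm{hi}(x)=\sum_Yc_Y$. We may assume this sum is below $4N$. Then anchor $k$ has positive weight on $\{k\}$, since otherwise its linear value alone contributes $4N$. So $c_{\{k\}}\ge1$ for all $k$.

Call $Y$ *large* if $c_Y\ge\sqrt N$, and *small* otherwise. There are at most $4\sqrt N$ large sets. Write their total cost as $PN$. Then $P<4$, and the bulk job forces $P\ge1$. Define the real number $k_0>0$ by
$$(N-1)\big(1+\sqrt{2k_0/N}\big)=PN+N^{3/4}.$$
Then $\sqrt{2k_0/N}=P-1+O(N^{-1/4})$.

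Let $I$ be the set of $k\ge k_0$ for which burst $k$ has no weight on $\{k\}$. A set $Y\ne\{k\}$ carries at most $c_Y$ in dimension $k$. So for $k\in I$, the large sets carry at most $PN$ of the linear value of burst $k$, and the small sets carry at least $N^{3/4}$. By the shared test, a set $Y$ receives weight from at most $2c_Y$ burst jobs. Therefore
$$|I|\,N^{3/4}\le\sum_{Y\text{ small}}2c_Y^2\le8N^{3/2},$$
and $|I|\le8N^{3/4}$.

For each $k\ge k_0$ outside $I$, the private test of burst $k$ gives $c_{\{k\}}\ge1+\sqrt{N/(2k)}$. At most $12N^{3/4}$ indices $k$ belong to $I$ or have $\{k\}$ large. Their terms $\sqrt{N/(2k)}$ sum to $O(N^{7/8})$. Adding the large sets and the small singletons,
$$\mathrm{hi}(x)\ge PN+N+\sum_{k_0\le k\le N}\sqrt{\frac N{2k}}-O(N^{7/8}).$$
By comparison with an integral, the sum is at least
$$\sqrt{2N}\big(\sqrt N-\sqrt{k_0+1}\big)=(\sqrt2+1-P)N-O(N^{3/4}).$$
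This bound also holds when the sum is empty. The terms in $P$ cancel, and the claim follows. ◀

**Proof of Theorem 6.** SAT remains NP-hard when each clause is all-positive or all-negative [5]. Make a bucket for each variable. A positive clause becomes the vector $(1,0)$ and a negative clause becomes $(0,1)$. Each is permitted only in the buckets of its variables. The cost is zero exactly when no bucket receives both kinds, and this is achievable exactly when the formula is satisfiable. ◀

**Proof of Theorem 7.** Take a 3SAT formula with $p$ variables and $\ell$ clauses, each on three distinct variables.

*An edge ordering problem.* For each variable make a cycle on $\mathbb Z_{4\ell+6}$. Its two perfect matchings $\{\{2a,2a+1\}\}_a$ and $\{\{2a-1,2a\}\}_a$ stand for true and false. For $1\le t\le\ell$, let $U_t$ contain the following arc of each cycle:

- $[-2t,2t+1]$ if the variable occurs positively in clause $t$;
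- $[-2t-1,2t]$ if it occurs negatively;
- $[-2t,2t]$ if it does not occur.

Let $U_{\ell+1}$ be the set of all vertices. The sets $U_t$ are nested. A cycle's matching has $2t+2$ edges meeting $U_t$ if the variable gives a false literal of clause $t$, and $2t+1$ otherwise. Put $\tau_t=p(2t+1)+2$ for $t\le\ell$, and $\tau_{\ell+1}=p(2\ell+3)$.

We claim that the formula is satisfiable if and only if the edges can be ordered so that, for every $t$, the first $\tau_t$ edges cover $U_t$.

Given a satisfying assignment, list its matching edges in order of the first $U_t$ they meet, followed by all other edges. Each clause has at most two false literals, so this order works.

Conversely, $\tau_{\ell+1}$ is half the number of vertices, so the first $\tau_{\ell+1}$ edges form a perfect matching. This matching defines a truth assignment. Since $\tau_t\le\tau_{\ell+1}$, every matching edge that meets $U_t$ must be among the first $\tau_t$. Hence clause $t$ has at most two false literals.

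*The instance for $r=3$.* The dimensions are the vertices and one extra dimension $*$. The number $m$ of buckets equals the number of edges, and $w_j=\Gamma^j$ for a large integer $\Gamma$. Each edge $ab$ gives a vector $e_a+e_b$. Each pair $(a,t)$ with $a\in U_t$ gives a vector $e_a+\Gamma^{-\tau_t}e_*$.

Given a valid order, put the vector of the $j$-th edge in bucket $j$. Put the vector of $(a,t)$ in a bucket $j\le\tau_t$ whose edge contains $a$. Outside the two dimensions of its edge, a bucket has load only in $*$. Each vector therefore contributes at most $1$, and the cost is at most $n$.

Now suppose an assignment costs less than $\Gamma$. Then every entry equal to $1$ is forgiven. So each edge is the forgiven pair of some bucket, which puts edges and buckets in bijection. In particular, no bucket forgives $*$. The vector of $(a,t)$ lies in a bucket $j$ whose edge contains $a$, and $\Gamma^{j-\tau_t}<\Gamma$ gives $j\le\tau_t$. Thus the buckets list the edges in a valid order.

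Choose $\Gamma>n2^{\pi(n)}$ with polynomially many bits. For $r>3$, add $r-3$ dimensions in which every vector has entry $1$. At cost below $\Gamma$, every nonempty bucket must forgive them, and the argument is unchanged. ◀

**Proof of Theorem 8.** (1) It is NP-hard to decide whether the edge set $E$ of a graph can be partitioned into triangles [9]. Take $|E|/3$ buckets and a vector $e_a+e_b$ for each edge $ab$. For $r=4$, a bucket has bill zero exactly when its edges span at most three vertices. So the cost is zero exactly when every bucket holds a triangle. For larger $r$, add $r-4$ dimensions in which every vector has entry $1$.

(2) Let the graph have $N$ vertices and edge set $E$, and put $M=N+1$. Use dimensions $a$ and $a'$ for each vertex $a$, and $N+|E|-t$ buckets. Each vertex gives a vector $M(e_a+e_{a'})$. Each edge $ab$ gives two vectors, $Me_a+e_b$ and $Me_b+e_a$.

Suppose some $t$ edges span $s$ vertices. Give every vertex, and every edge other than these $t$, its own bucket. For each of the $t$ edges $ab$, put $Me_a+e_b$ in the bucket of $a$ and $Me_b+e_a$ in the bucket of $b$. The cost is $s$.

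Conversely, consider an assignment of cost $c$. If $c\ge M$, output all vertices. Otherwise $N$ buckets forgive the pairs $\{a,a'\}$, so at least $t$ edges are not the forgiven pair of any bucket. Let $a$ be an endpoint of such an edge $ab$. The bucket holding $Me_a+e_b$ forgives $a$ but not $b$, so its bill is at least $1$. A bucket forgives at most two vertices, so these edges span at most $2c$ vertices. ◀

**Proof of Lemma 9.** Every $i\in F$ has at least two positive variables $\xi'_{iY}$. Suppose the members of some $F'\subseteq F$ are critical for fewer than $|F'|$ pairs in total. They have at least $2|F'|$ positive variables, and these occur in fewer than $2|F'|$ equations. The variables can then be perturbed in two opposite directions within the polytope, which is impossible at a vertex.

By Hall's theorem, the vectors of $F$ can be matched to distinct pairs $(Y,k)$ for which they are critical. Set $X_i=Y+k$. Since $p_i(X_i)\ge2\delta>0$, we have $|X_i|\le q$. Each such set arises from at most $q$ pairs. ◀

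**Proof of Theorem 10.** Let $LP$ denote the value of the fractional solution.

*Copies.* Each $Z_\alpha$ has $2^q$ subsets, and the first $t$ buckets have total $z$-mass at most $t$. So at most $2^qt/\eta$ live sets have $t(Y)\le t$. Take $r\lceil2^q/\eta\rceil=2^{O(r)}$ copies of each bucket. Serving the live sets in order of $t(Y)$, we can reserve for each $Y$ its own $r$ copies of weight at most $w_{t(Y)}$.

*Pools.* For a live $Y$ and $k\notin Y$, put
$$\Lambda_Y=\sum_{\alpha\in A(Y)}\lambda_\alpha z_\alpha,\qquad\beta_i(Y,k)=\sum_{\alpha\in A(Y):\,k\notin Z_\alpha}x_{i\alpha}.$$
The load constraints give the first inequality below. The second holds because each offer lies in at most $2^q$ sets $A(Y)$.
$$\sum_i\beta_i(Y,k)\bar V_i(k)\le\Lambda_Y,\qquad\sum_Yw_{t(Y)}\Lambda_Y\le2^qLP.\tag{1}$$
The offers with $Z_\alpha\supseteq Y$ that are outside $A(Y)$ have $z$-mass below $\eta$. Hence
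$$\beta_i(Y,k)\ge p_i(Y)-p_i(Y+k)-\eta.\tag{2}$$

In Step 1 we have $p_i(Y_0)=1$ and $p_i(Y_r)=0$. By telescoping, the unnormalized weights sum to at least $\frac12-r\eta=\frac12-\delta$. Put $\mu=1/(\frac12-3\delta)$, and suppose $\xi_{iY}>0$ and $k\notin Y$.

- By (2) and the greedy choice of the chain, $\xi_{iY}\le\mu\beta_i(Y,k)$.
- If $i$ is not critical for $(Y,k)$, then (2) gives $\beta_i(Y,k)\ge\frac12-3\delta$, so $\xi'_{iY}\le1\le\mu\beta_i(Y,k)$.

Step 2 preserves the total contribution of the critical vectors. We apply the first bound to them and the second to the others, and obtain
$$\sum_i\xi'_{iY}\bar V_i(k)\le\mu\sum_i\beta_i(Y,k)\bar V_i(k)\le\mu\Lambda_Y\qquad\forall k\notin Y.$$
Place the pool of $Y$ in one of the copies reserved for $Y$. By (1), the pools cost at most $\mu2^qLP$ in total.

*Remaining vectors.* Take the sets $X_i$ from Lemma 9. They are live, and $\sum_{\alpha\in A(X_i)}x_{i\alpha}\ge2\delta-\eta\ge\delta$. For $z_\alpha>0$ and $\theta\in(0,1]$ define
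$$S_{\alpha,\theta}=\{i\in F:\ \alpha\in A(X_i),\ x_{i\alpha}\ge\theta z_\alpha\},$$
and give this set the price $w_{j_\alpha}\|\bar V(S_{\alpha,\theta})\|_{Z_\alpha}$. Each offer yields at most $n$ distinct nonempty sets. By Lemma 9, each set has at most $\Delta=q2^q$ members.

The load constraints bound the price by $w_{j_\alpha}\lambda_\alpha/\theta$. The last constraint of offer-LP bounds it by $w_{j_\alpha}\lambda_\alpha\Delta$. Taking $S_{\alpha,\theta}$ with weight $z_\alpha\,d\theta/\delta$ covers every $i\in F$ to extent at least $1$. The price of this fractional cover is at most
$$\frac{LP}{\delta}\int_0^1\min\{1/\theta,\Delta\}\,d\theta=\frac{1+\ln\Delta}{\delta}\,LP .$$
For sets of size at most $\Delta$, the greedy algorithm finds a cover whose price is at most $1+\ln\Delta$ times that of any fractional cover [4].

For each chosen set $S_{\alpha,\theta}$, pick one newly covered vector $i$. Place all its newly covered vectors in an unused copy reserved for $X_i$. This copy has weight at most $w_{t(X_i)}\le w_{j_\alpha}$, so its cost is at most the price of the set. By Lemma 9, each live set needs at most $q$ copies for this purpose and one for its pool.

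The total cost is at most
$$(1+\delta)\Big(\frac{2^r}{1-6\delta}+\frac{(1+\ln\Delta)^2}{\delta}\Big)OPT=\big(2^r+O(r2^{r/2})\big)OPT .$$
All steps take time polynomial in the input size and $d^r$. ◀

**Proof of Corollary 11.** With uniform weights, merge the copies that forgive the same set. By subadditivity this does not increase the cost, and at most $\binom dq$ buckets remain.

For constant $m$, enumerate the integral choices of $z$, with one offer per bucket. Keep the cheapest choice for which offer-LP is feasible. Its value is at most $(1+\delta)OPT$. Round this solution as before. The offer of bucket $t(Y)$ now has $Z_\alpha\supseteq Y$. Place the pool of $Y$ in bucket $t(Y)$ itself, and the vectors newly covered by $S_{\alpha,\theta}$ in bucket $j_\alpha$. Subadditivity of $\|\cdot\|_{Z_\alpha}$ gives the same bound. ◀

**Proof of Theorem 12.** We apply Lemma 2. Take integers $T\ge1$ and $N>qT$, and let $K=[q]\times[N]$. A *pattern* is a subset of $K$ with at most one element in each row $\{s\}\times[N]$. It is *full* if it has $q$ elements.

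There is a job $(Y,W)$ for each pattern $Y$ and each $W\subseteq K\setminus Y$ with $|W|\le qT$. Its *range* is the set of full patterns that contain $Y$ and avoid $W$. The range has size at least
$$\sigma_Y=(N-qT)^{q-|Y|}.$$
The job has linear value $M=(2N)^q$ in each $k\in Y$, and $0$ elsewhere. For each family of jobs with pairwise disjoint ranges there is a test. In it, each member's value is the size of its range, and all other jobs have value $0$.

Let $x^*$ spread each job uniformly over its range. A full pattern then has no linear load outside itself, and load at most $1$ in every test. So $0<\mathrm{lo}(x^*)\le N^q$.

Let $x$ be any split, and write $\mathrm{hi}(x)=\sum_Xc_X$. We show that
$$(1+2^q/T)\,\mathrm{hi}(x)\ge(2N-qT)^q.\tag{3}$$
We may assume $\mathrm{hi}(x)<M$. Then each job $(Y,W)$ has a *host*, meaning a set $X\supseteq Y$ in $\mathcal Y$ on which the job has positive weight. Otherwise its linear values alone would contribute $M$.

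For each pattern $Y$, start with $W_0=\emptyset$ and do the following for $t=1,\dots,T$. Choose a host $X_t$ of $(Y,W_{t-1})$. If $X_t\setminus Y\subseteq W_{t-1}$, stop and say that $Y$ *settles* at $X_t$ through this job. Otherwise put $W_t=W_{t-1}\cup(X_t\setminus Y)$.

If $Y$ never settles, then $X_1,\dots,X_T$ are distinct. The one-job tests give $c_{X_t}\ge\sigma_Y$ for each of them. A set $X$ contains at most $2^q$ patterns, so
$$\sum_{Y\text{ unsettled}}\sigma_Y\le\frac{2^q}{T}\,\mathrm{hi}(x).$$

If $Y$ settles at $X$ through a job, then every $Z$ in that job's range satisfies $Z\cap X=Y$. So the jobs through which different patterns settle at $X$ have pairwise disjoint ranges, and they form a test. Hence $c_X$ is at least the sum of $\sigma_Y$ over the patterns that settle at $X$. This gives
$$\sum_{Y\text{ settled}}\sigma_Y\le\mathrm{hi}(x).$$

Finally,
$$\sum_Y\sigma_Y=\sum_{s=0}^q\binom qsN^s(N-qT)^{q-s}=(2N-qT)^q,$$
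which proves (3). Taking $T$ large and then $N$ large, we get $\mathrm{hi}(x)/\mathrm{lo}(x^*)\ge2^q-\varepsilon/2$ for every $x$. ◀
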